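\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\title{Sparse decomposition of low rank matrices:\\ the trade-off between sample size, sparsity and overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=AX$, where $A\in\R^{p\times r}$ has full column rank and $X\in\R^{r\times n}$ is Bernoulli--Gaussian with density $\theta$. Jin, Bing and Zhang proved that a local maximizer of the $\ell_4$ objective on the sphere recovers a column of $A$ if its squared overlap with some column exceeds $c_\star$, provided that $\theta\le1/9$ and $n\gtrsim r^3/(\theta c_\star^2)$, up to logarithms. We show that $n\gtrsim r\min\{1/c_\star,\theta r\}^2\log^4n$ suffices for every $\theta\ge(\log n)/r$ bounded away from one, and we treat smaller $\theta$ as well. There are then exactly $2r$ such maximizers, each with error $O(\sqrt{r/n})$. Thus a nearly linear sample size suffices for constant $c_\star$, and about $\theta^2r^3$ samples remove all spurious maximizers. We also construct spurious maximizers. They show that, up to logarithms, the order $\theta^2r^3$ is optimal for each $\theta$, and that $r/c_\star^2$ is, for each $c_\star$, the optimal bound valid uniformly in $\theta$.
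\end{abstract}

\section{Introduction}

A matrix of rank $r$ has many factorizations with inner dimension $r$, and sparsity of one factor is a common way to single one out. We consider
\begin{equation}\label{model}
Y=AX,
\end{equation}
where $A\in\R^{p\times r}$ is deterministic with rank $r$ and a random fraction $\theta$ of the entries of $X\in\R^{r\times n}$ is nonzero. If $A$ has orthonormal columns and $q$ is one of them, then $Y^Tq$ is a row of $X$. It is sparse, so its $\ell_4$ norm is large relative to its $\ell_2$ norm. This suggests maximizing $\|Y^Tq\|_4$ over the unit sphere, after whitening $Y$ if $A$ is not orthonormal.

Jin, Bing and Zhang \cite{JBZ} analyzed this nonconvex problem. They set aside a null region $R_0(c_\star)$, in which the squared overlap with every column is at most $c_\star$. Their main result \cite[Theorem III.4]{JBZ} assumes $\theta\le1/9$ and
\begin{equation}\label{old}
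n\ge C\max\Big\{\frac{r^2}{c_\star},\log^2n\Big\}\frac{r\log n}{\theta c_\star}.
\end{equation}
It concludes that every local solution outside $R_0(c_\star)$ recovers a column, with leading error term $\sqrt{r^2\log n/(\theta n)}$. Their Theorem III.6 extends this to general $A$. Their Theorem IV.3 takes $c_\star=1/(2r)$ and gives a guarantee for descent algorithms, which requires $n\gtrsim r^5\log n/\theta$.

For $\theta r\ge\log n$, our Theorems \ref{thm:orth} and \ref{thm:gen} replace \eqref{old} by
\begin{equation}\label{new}
n\ge C\,r\min\{1/c_\star,\ \theta r\}^2\log^4n .
\end{equation}
They allow any $\theta$ bounded away from one, reduce the error to $O(\sqrt{r/n})$, and show that each signed column is represented by exactly one local solution. In the guarantee for descent algorithms, $r^5/\theta$ becomes $\theta^2r^3$ (Corollary \ref{cor:alg}). Theorem \ref{thm:lower} gives the lower bounds.

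Condition \eqref{new} cannot be reached by sharpening the usual uniform comparison between the objective and its mean. For fixed $\theta$ and $n\ll r^2$ that comparison is false, and the global maximizer is nearly orthogonal to every column \cite[Theorem 2.2]{AY}. We show instead that the small coordinates of a stationary point are essentially determined by a few outlying samples, through a contraction that does not involve the rows of $X$ indexed by the large coordinates. Those rows then supply independent randomness, which excludes every intermediate overlap.

Section \ref{sec:form} sets up the problem, and Sections \ref{sec:theory} and \ref{sec:alg} state the results. The proofs are in the appendices.

\paragraph{Notations.} We write $a_i$ and $x_j$ for the columns of $A$ and $X$, and $e_i$ for the standard basis. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $M^+$ is the pseudoinverse, and $v^{\circ k}$ is an entrywise power. Scalar functions act entrywise on vectors. We set
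\[
m=\theta n,\qquad s=\theta r+\log n,\qquad
\eps=\sqrt{\frac sm}=\sqrt{\frac rn+\frac{\log n}{\theta n}} .
\]
Constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $\theta_0$ below unless we say otherwise. ``With high probability'' means with probability at least $1-C/n$.

\subsection{Related work}

\paragraph{Dictionary learning.} Sun, Qu and Wright \cite{SQW} proved that a smoothed $\ell_1$ objective has a benign landscape at polynomial sample size. The $\ell_4$ objective was studied on the orthogonal group in \cite{Zhai}, and on the sphere for overcomplete dictionaries in \cite{Qu}. The closest works to ours are \cite{JBZ} and its sequel \cite{BHJZ}, which allows additive noise and general independent factors and obtains minimax rates. To our knowledge, no earlier result classifies the local maximizers outside a null region at nearly linear sample size, or identifies the order $\theta^2r^3$ as $\theta\to0$. Other methods can recover $A$ with fewer samples than a globally benign $\ell_4$ landscape needs. For example, linear programming needs $O(r\log r)$ samples when $1/r\lesssim\theta\lesssim r^{-1/2}$ \cite{SWW,BN}.

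\paragraph{Independent component analysis and spiked tensors.} S\"arel\"a and Vig\'ario \cite{SV} describe the spike-like artifacts produced by higher order contrasts when samples are few. Our spurious solutions are of this kind. Auddy and Yuan \cite{AY} attain linear sample complexity with a robust but intractable estimator, and quadratic sample complexity in polynomial time. In the Gaussian spiked tensor model, Kac--Rice computations confine uninformative local maxima to a band around the equator \cite{BMMN}. Our upper bound is an analogue of that picture, proved by different means.

\paragraph{Techniques.} We use leave-one-out arguments in the manner of \cite{EK,MWCC}, and control large projections by norms of submatrices as in \cite{ALPT}. The concentration proofs adapt the chaining of \cite{RV}, the level-by-level approximation of \cite{HR}, and the idea of deriving covering numbers from mistake bounds \cite{Zhang}. The standard probability inequalities that we use by name can be found in \cite{Ver}.

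\section{Formulation and Assumptions}\label{sec:form}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The matrix $A$ has rank $r$, and $X_{ij}=B_{ij}G_{ij}$, where the variables $B_{ij}\sim\mathrm{Ber}(\theta)$ and $G_{ij}\sim N(0,\sigma^2)$ are all independent. Moreover $0<\theta\le\theta_0$ for a fixed $\theta_0<1$.
\end{assumption}

This assumption is in force throughout. No bound on $p$ or on the condition number of $A$ is needed.

\subsection{Recovery of orthonormal and non-orthogonal columns}

We study the two problems of \cite{JBZ}, written as maximizations:
\begin{align}
&\max_{\|q\|=1}\ \|Y^Tq\|_4^4 &&\text{when }A^TA=I_r,\label{P0}\\
&\max_{\|q\|=1}\ \|Y^TDq\|_4^4,\qquad D=[(YY^T)^+]^{1/2}, &&\text{for general }A.\label{P1}
\end{align}
For \eqref{P0} put $D=I_p$. In both problems $Y^TDq$ is proportional to $X^Tw(q)$, where
\[
w(q)=\frac{A^TDq}{\|A^TDq\|}.
\]
The target is $w(q)=\pm e_i$. The null region is
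\[
R_0(c_\star)=\big\{q:\ A^TDq=0\ \text{ or }\ \|w(q)\|_\infty^2\le c_\star\big\}.
\]
Appendix \ref{app:comp} relates this to the definition in \cite{JBZ}. A \emph{local solution} is a local maximizer. A \emph{second-order point} has zero Riemannian gradient and negative semidefinite Riemannian Hessian. Every local solution is a second-order point.

\section{Theoretical Guarantees}\label{sec:theory}

For $c_\star\in[0,1/2]$, with $1/0=\infty$, our sample size condition is
\begin{equation}\label{cond}
\theta n\ \ge\ C\,s\,\min\{1/c_\star,\ s\}^2\log^4n .
\end{equation}
It is equivalent to \eqref{new} when $\theta r\ge\log n$.

\subsection{Theoretical guarantees for semi-orthonormal $A$}

\begin{theorem}\label{thm:orth}
Let $A^TA=I_r$, and assume \eqref{cond} with $C$ large enough. With high probability, problem \eqref{P0} has exactly $2r$ second-order points outside $R_0(c_\star)$. They are strict local solutions and can be labelled $\pm q_1,\dots,\pm q_r$ so that
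\[
\max_i\|q_i-a_i\|\ \lesssim\ \sqrt{\frac rn+\frac{\log n}{\theta n}} .
\]
\end{theorem}

The proof divides the complement of $R_0(c_\star)$ into two parts. Each of the following lemmas holds for both \eqref{P0} and \eqref{P1}.

\begin{lemma}[Away from the columns]\label{lem:far}
Fix $\eta\in(0,1)$ and assume \eqref{cond} with $C=C(\eta,\theta_0)$ large enough. With high probability, every second-order point $q\notin R_0(c_\star)$ satisfies $\|w(q)\|_\infty^2\ge1-\eta$.
\end{lemma}

\begin{lemma}[Near the columns]\label{lem:near}
There are constants $\eta,C>0$ for which the following holds with high probability if $m\ge Cs\log^4n$. For each $i$, exactly one second-order point $q_i$ satisfies $w(q_i)_i\ge\sqrt{1-\eta}$. It is a strict local solution, and $\|w(q_i)-e_i\|\lesssim\eps$.
\end{lemma}

\subsection{Theoretical guarantees for general full column rank $A$}

Whitening costs nothing in the order of the sample size or of the error.

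\begin{theorem}\label{thm:gen}
Assume \eqref{cond} with $C$ large enough. With high probability, problem \eqref{P1} has exactly $2r$ second-order points $\pm q_1,\dots,\pm q_r$ outside $R_0(c_\star)$, all of them strict local solutions. The vectors $\hat a_i=D^+q_i/(\sigma\sqrt{\theta n})$ lie in $\range(A)$ and, for a suitable labelling,
\[
\max_i\big(\|w(q_i)-e_i\|+\|A^+\hat a_i-e_i\|\big)\lesssim\eps .
\]
In particular, $\|\hat a_i-a_i\|\lesssim\eps\|A\|$.
\end{theorem}

\subsection{Spurious solutions at smaller sample sizes}

\begin{theorem}\label{thm:lower}
Suppose that, with $C$ large enough,
\begin{equation}\label{condlow}
Cs\log^4n\ \le\ \theta n\ \le\ \frac{s^3}{C\log^4n}.
\end{equation}
With high probability, each of \eqref{P0} and \eqref{P1} has at least $2n$ local solutions $q$ with
\[
\frac1{4s}<\|w(q)\|_\infty^2\le\frac14 .
\]
\end{theorem}

\begin{remark}[Sharpness]
For each of these solutions, $w(q)$ is at distance at least one from every $\pm e_i$. Hence \eqref{cond} is optimal up to a power of $\log n$ in two senses.

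First, let $\theta$ be arbitrary and $c_\star\le1/(4s)$. Then $\theta n\ge Cs^3\log^4n$ suffices, while the conclusion fails throughout \eqref{condlow}. If that range is empty, $s$ is polylogarithmic and the trivial requirement $\theta n\gtrsim1$ already matches.

Second, let $c_\star\ge1/(8\theta_0r)$. Then $n\ge Crc_\star^{-2}\log^4n$ suffices for every $\theta\in[(\log n)/r,\theta_0]$. For $\theta=1/(8rc_\star)$, the conclusion fails whenever
\[
Cr\log^4n\le n\le\frac{r}{Cc_\star^2\log^4n}.
\]
\end{remark}

\section{Complete Algorithm and Provable Recovery}\label{sec:alg}

When $X$ has rank $r$, the set $R_0(0)$ is the zero set of the objective. A monotone method started outside it cannot approach it. Theorem \ref{thm:gen} with $c_\star=0$ therefore gives the following.

\begin{corollary}\label{cor:alg}
Assume $\theta n\ge C(\theta r+\log n)^3\log^4n$. With high probability the following holds for \eqref{P1}. Let a method start at any point with nonzero objective, never decrease the objective, and converge to a second-order point. Then its limit is one of the points $\pm q_i$ of Theorem \ref{thm:gen}.
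\end{corollary}

This covers the initialization $DY\mathbf 1/\|DY\mathbf 1\|$ of \cite{JBZ}. When $\theta r$ is a power of $\log r$, the required sample size is nearly linear in $r$.

\section{Conclusion and Future Work}

Up to logarithms, $r\min\{1/c_\star,\theta r\}^2$ samples exclude every spurious solution with squared overlap above $c_\star$. For a prescribed $\theta$ and $1/(\theta r)\ll c_\star\ll1$ we have no matching lower bound, since our construction in that range chooses $\theta$ according to $c_\star$. The logarithmic factors are not optimized. We also do not bound iteration counts, or give a way of leaving the null region below the sample size of Corollary \ref{cor:alg}.

\appendix

\section{Technical comparison with \cite{JBZ}}\label{app:comp}

Throughout the appendices we take $\sigma=1$, by scaling. If $r\ge\log^{3/2}n$, then $s\log^3n\le2r^3$, so \eqref{old} implies \eqref{cond} after adjusting $C$.

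Stationary points with nonzero objective lie in $\range(A)$; see Appendix \ref{app:prelim}. For \eqref{P0} they satisfy $w(q)=A^Tq$, so our null region excludes the same stationary points as that of \cite{JBZ}.

For \eqref{P1}, the statements of \cite{JBZ} use the polar factor $\bar A$ of $A$. Let $S=XX^T/m$ and suppose $\|S-I\|\le1/2$. Every unit $q\in\range(A)$ satisfies
\begin{equation}\label{polar}
\|q-\bar Aw(q)\|\lesssim\|S-I\|_F .
\end{equation}
To see this, we argue as in \cite{Li}. Identify $\range(A)$ with $\R^r$ so that $\bar A=I$ and $A\succ0$. Put $G=S^{1/2}$, $H=(ASA)^{1/2}$ and $O=H^{-1}AG$. Then $O$ is orthogonal, $q$ is a positive multiple of $OGw(q)$, and
\[
H(O-I)+(O-I)A=HO(I-G^{-1})+O(I-G)A .
\]
Reading this entrywise in eigenbases of $H$ and $A$ gives $\|O-I\|_F\le\|I-G^{-1}\|_F+\|I-G\|_F$, which proves \eqref{polar}.

Entrywise Bernstein bounds give $\|S-I\|_F\lesssim\sqrt{r^2\log n/m}$ with high probability. This is one of the error terms in \cite[Theorem III.6]{JBZ}, and under \eqref{old} it is a small multiple of $c_\star$. For $r\ge\log^{3/2}n$, that theorem thus follows from Theorem \ref{thm:gen} applied with $c_\star/2$.

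\section{Main proofs}

\subsection{Preliminaries}\label{app:prelim}

Put
\[
\gamma=1-\theta,\qquad\delta=\eps\log^2n,\qquad L=C_0\sqrt{\log n},
\]
where $C_0$ is a large absolute constant. All our results assume $m\ge Cs\log^4n$. We may therefore take $\delta$ smaller than any given constant, $r\le n$ and $m\ge\log^5n$.

Set $(\tau,S)=(0,I_r)$ for \eqref{P0} and $(\tau,S)=(1,XX^T/m)$ for \eqref{P1}. For $w\in\R^r$ write
\[
u=X^Tw,\qquad T(w)=\frac{\|u\|_4^4}{3m},\qquad M(w)=\frac{X\diag(u^{\circ2})X^T}{3m}.
\]
The entries of $X$ have variance $\theta$ and fourth cumulant $3\theta\gamma$. Hence
\[
\Gamma(w,v):=3\,\E\,v^TM(w)v=3\gamma\sum_iw_i^2v_i^2+\theta\big(\|w\|^2\|v\|^2+2(w^Tv)^2\big),
\]
and $\E T(w)=\gamma\|w\|_4^4+\theta\|w\|^4$.

We work on the events of the next three lemmas, which are proved in Appendix \ref{app:aux}. Here $X_K$ consists of the columns indexed by $K$.

\begin{lemma}\label{lem:basic}
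With high probability:
\begin{enumerate}
\item[(a)] $\max_{ij}|X_{ij}|\le L/4$, $\ \max_j(\|x_j\|_0+\|x_j\|^2)\lesssim s$, and $\|XX^T/m-I\|\lesssim\delta$.
\item[(b)] For all $\|v\|\le2$, the set $K(v)=\{j:|x_j^Tv|>L\}$ satisfies $\|X_{K(v)}\|^2\lesssim s$.
\item[(c)] If $g$ is any row of $X$ and $Z$ consists of the other rows, then $\big|\|g\|^2-m\big|+\|Zg\|+\|Zg^{\circ3}\|\lesssim m\eps$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:trunc}
With high probability, for all $\|w\|,\|v\|\le2$,
\[
\frac1m\sum_j\min\{(x_j^Tw)^2,L^2\}\min\{(x_j^Tv)^2,L^2\}=\Gamma(w,v)+O(\delta).
\]
The same holds with the second minimum replaced by $(x_j^Tv)^2$.
\end{lemma}

\begin{lemma}\label{lem:l4}
Fix $\eta>0$ and let $m\ge C(\eta)s^3\log^3n$. With high probability, $|T(w)-\E T(w)|\le\eta\|w\|_4^4$ for all $w$.
\end{lemma}

\paragraph{Reduction to $\R^r$.} By Lemma \ref{lem:basic}(a), $X$ has rank $r$. The objective is homogeneous, depends only on the projection of $q$ onto $\range(A)$, and is positive when that projection is nonzero. So stationary points with nonzero objective lie in $\range(A)$. Likewise, a (strict) local maximizer on the sphere of $\range(A)$ is one on the whole sphere.

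The map $q\mapsto A^TDq$ is a linear bijection from $\range(A)$ to $\R^r$. It turns $\|q\|^2$ into a fixed multiple of $w^TSw$. Both problems therefore amount to maximizing $T(w)/(w^TSw)^2$ over directions $w$. Expanding to second order, a second-order point satisfies, with $\lambda=T(w)/(w^TSw)$,
\begin{equation}\label{opt}
M(w)w=\lambda Sw,\qquad 3M(w)\preceq\lambda\Big(S+\frac{2Sww^TS}{w^TSw}\Big).
\end{equation}

\paragraph{Splitting the gradient.} Let $\psi$ be the odd function with $\psi'(t)=3\min\{t^2,L^2\}$. Define
\[
\xi(w)=\frac{X\psi(u)}{3m}-\gamma w^{\circ3}-\theta\|w\|^2w,\qquad f=\frac{u^{\circ3}-\psi(u)}{3m},
\]
so that
\begin{equation}\label{split}
M(w)w=\gamma w^{\circ3}+\theta\|w\|^2w+\xi(w)+Xf .
\end{equation}
We have $\xi(0)=0$. The Jacobian of $\xi$ is symmetric, and the second assertion of Lemma \ref{lem:trunc} bounds its quadratic form. Thus $\xi$ is $O(\delta)$-Lipschitz on $\{\|w\|\le2\}$. The vector $f$ is supported on $K(w)$, where $0\le f_j/u_j\le u_j^2/(3m)$.

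\subsection{Excluding intermediate overlaps}

The next proposition is used for both the upper and the lower bound. The vector $\nu$ is needed only for the latter.

\begin{proposition}\label{prop:key}
For every $\eta\in(0,1)$ there is $C_1=C_1(\eta,\theta_0)$ for which the following holds with high probability. There are no unit vector $w$, number $\mu>0$ and vector $\nu$ that satisfy, with $t=\|w\|_\infty$,
\begin{gather*}
t^2\ge C_1\delta,\qquad\gamma t^2\le(1-\eta)\mu,\qquad T(w)\le\theta+4\mu,\\
M(w)w=(\theta+\mu)Sw+\nu,\qquad\nu_iw_i\ge0\ \text{ for all }i,\qquad\nu_i=0\ \text{ if }|w_i|<t .
\end{gather*}
\end{proposition}

\begin{proof}
Suppose such a triple exists. Put
\[
\omega=\frac{\delta(1+\mu)}{\mu}\lesssim\frac{\delta}{t^2}\le\frac1{C_1},\qquad
\xi_\mu(v)=\xi(v)-(\theta+\mu)(S-I)v .
\]
The map $\xi_\mu$ is $O(\omega\mu)$-Lipschitz on the unit ball. Since $(\theta+\mu)w^TSw\le T(w)\lesssim s$, we have $\mu\lesssim n$. Round $\mu$ up to a multiple of $1/n$. This preserves the three inequalities in the first line. It changes the equation by a vector of norm at most $2/n\le2\delta t$, because $\delta,t\ge n^{-1/2}$. By \eqref{split},
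\begin{equation}\label{fix}
\mu w=\gamma w^{\circ3}+\xi_\mu(w)+Xf-\nu+O(\delta t),
\end{equation}
where the error is measured in Euclidean norm.

\emph{Step 1: the outliers have small $\ell_1$ mass.} The inner product of \eqref{split} with $w$ gives $u^Tf\le T(w)-\theta+O(\delta)\le5\mu$. By Cauchy--Schwarz and Lemma \ref{lem:basic}(b),
\begin{equation}\label{l1}
\|f\|_1^2\le(u^Tf)\sum_{j\in K(w)}\frac{u_j^2}{3m}\lesssim\mu\eps^2 .
\end{equation}

\emph{Step 2: the outliers determine the small coordinates.} Let $\cI=\{i:|w_i|>t/4\}$, let $k=|\cI|\ge1$, and let $\cJ$ be the complement of $\cI$. A subscript $\cI$ or $\cJ$ on a vector denotes the coordinate projection. Let $\Pi$ be the Euclidean projection onto the convex set
\[
\mathcal B=\{v:\ v=v_\cJ,\ \|v\|\le1,\ \gamma\|v\|_\infty^2\le\mu/16\}.
\]
For $\zeta$ supported on $\cJ$, consider the map
\[
v\longmapsto\Pi\big[\mu^{-1}\big(\gamma v^{\circ3}+\xi_\mu(v)_\cJ+\zeta\big)\big]
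\]
on $\mathcal B$. Its Lipschitz constant is at most $3/16+O(\omega)\le1/2$. Its fixed point $v(\zeta)$ is $(2/\mu)$-Lipschitz in $\zeta$, and $v(0)=0$. For given $\cJ$ and $\mu$, the function $v(\cdot)$ depends only on the rows of $X$ in $\cJ$.

Take $\zeta=(Xf)_\cJ$. We have $w_\cJ\in\mathcal B$, $\nu_\cJ=0$ and $\|w_\cI\|\le t\sqrt k$. By \eqref{fix}, the map moves $w_\cJ$ by $O(\omega t\sqrt k)$. Hence $\|w_\cJ-v(\zeta)\|\lesssim\omega t\sqrt k$, and
\begin{equation}\label{close}
\|w-v(\zeta)\|\le2t\sqrt k .
\end{equation}
By \eqref{l1}, $\zeta$ lies in the convex hull $\mathcal Z$ of the $2n$ vectors $\pm C\eps\sqrt\mu\,(x_j)_\cJ$. These have norm at most $R=C'\eps\sqrt{\mu s}$.

\emph{Step 3: the remaining rows are independent.} Let $y=k^{-1/2}\sign(w_\cI)$. The supports of $y$ and $v(\zeta)$ are disjoint, so
\[
y^T\xi_\mu(v(\zeta))=(X^Ty)^T\chi(\zeta),\qquad
\chi(\zeta)=\frac{\psi(X^Tv(\zeta))-3\tau(\theta+\mu)X^Tv(\zeta)}{3m}.
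\]
The map $\chi$ vanishes at $0$ and is $\Lambda$-Lipschitz, with $\Lambda=CL^2(1+\mu)/(\mu\sqrt m)$.

For the moment regard $(\cI,y,\mu)$ as deterministic. Condition on the rows in $\cJ$ and on all $B_{ij}$. This fixes $\chi$ and $\mathcal Z$. It also decides whether the contraction property and the bounds $\Lambda$ and $R$ hold, and we need only consider outcomes for which they do. The vector $X^Ty$ is now centered Gaussian, with independent coordinates of variance at most one.

Compare the process $(X^Ty)^T\chi(\zeta)$ with $\Lambda G^T\zeta$, where $G$ is standard Gaussian. The Sudakov--Fernique inequality bounds its expected supremum over $\mathcal Z$ by $C\Lambda R\sqrt{\log n}$. Each of its variables has standard deviation at most $\Lambda R$. By Gaussian concentration, except with probability $n^{-10k}$,
\begin{equation}\label{gauss}
\sup_{\zeta\in\mathcal Z}y^T\xi_\mu(v(\zeta))\lesssim\Lambda R\sqrt{k\log n}
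\lesssim\frac{1+\mu}{\sqrt\mu}\,\eps^2(\log n)^{3/2}\sqrt k\le\omega\delta\sqrt{\mu k}.
\end{equation}
For each $k$ there are at most $(2r)^k$ pairs $(\cI,y)$ and $O(n^2)$ values of $\mu$. So with high probability \eqref{gauss} holds for all of them, including those obtained from $w$.

\emph{Step 4: contradiction.} Take the inner product of \eqref{fix} with $y$. We have
\[
y^T(\mu w-\gamma w^{\circ3})\ge\eta\mu t\sqrt k/4,\qquad y^T\nu\ge0,\qquad
|y^TXf|\le L\sqrt k\,\|f\|_1\lesssim\delta\sqrt{\mu k}.
\]
Using \eqref{close}, \eqref{gauss} and $\mu\gtrsim t^2$, we obtain
\[
\eta\mu t\sqrt k\ \lesssim\ \omega\mu t\sqrt k+\delta\sqrt{\mu k}\ \lesssim\ \frac{\delta}{t^2}\,\mu t\sqrt k .
\]
This is impossible when $C_1$ is large.
\end{proof}

\subsection{Proof of Lemma \ref{lem:far}}

Let $w$ be a unit vector satisfying \eqref{opt}, with $t^2=\|w\|_\infty^2>c_\star$.

\emph{Case 1: $1/c_\star\le s$.} By \eqref{cond}, $\delta/t^2$ is as small as we wish. Suppose that $t^2<1-\eta$, and put $\mu=\lambda-\theta\ge-1$. Evaluate the matrix inequality in \eqref{opt} at $e_i$, where $|w_i|=t$. Truncating $u_j^2$ can only decrease its left side, so Lemma \ref{lem:trunc} gives
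\[
3\gamma t^2+\theta(1+2t^2)-O(\delta)\le\lambda\big(1+2t^2+O(\delta)\big).
\]
Thus $3\gamma t^2\le\mu(1+2t^2)+O(\delta(1+|\mu|))$. This forces $\mu>0$. Since $1+2t^2\le3-2\eta$, it also gives $\gamma t^2\le(1-\eta/2)\mu$. Finally,
\[
T(w)=\lambda w^TSw\le\theta+\mu+O(\delta(1+\mu))\le\theta+4\mu .
\]
This contradicts Proposition \ref{prop:key}, applied with $\eta/2$ and $\nu=0$.

\emph{Case 2: $1/c_\star>s$.} Now $s\delta$ is as small as we wish, and Lemma \ref{lem:l4} applies with an arbitrarily small constant $\eta'$. Put $\beta=\|w\|_4^4$. Then $\beta\ge1/r$, so $\theta\le s\beta$. Let $v$ be obtained from $w$ by changing the signs of some coordinates, and let $c=v^Tw$. The identity
\[
12\,v^TM(w)v=T(w+v)+T(w-v)-2T(w)-2T(v)
\]
and Lemma \ref{lem:l4} give
\[
3v^TM(w)v=3\gamma\beta+\theta(1+2c^2)+O(\eta'\beta),\qquad
\lambda=\theta+\gamma\beta+O((\eta'+s\delta)\beta).
\]
By \eqref{opt}, the first quantity is at most $\lambda(1+2c^2+O(\delta))$. Hence $1-c^2\lesssim\eta'+s\delta$. The average of $c^2$ over all sign patterns is $\beta$. Therefore $t^2\ge\beta\ge1-O(\eta'+s\delta)\ge1-\eta$. \qed

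\subsection{Proof of Lemma \ref{lem:near}}

Uniqueness will follow from a deterministic fact, which needs no uniform control of the Hessian.

\begin{lemma}\label{lem:sep}
Let $w,w'$ satisfy \eqref{opt} with multipliers $\lambda,\lambda'$ and with $w^TSw=w'^TSw'=1$. Suppose that, for some $\kappa\in(0,1]$,
\begin{equation}\label{gap}
3v^TM(w)v\le(1-\kappa)\lambda\,v^TSv\qquad\text{whenever }v^TSw=0 .
\end{equation}
If $c=w^TSw'>1-\kappa/10$, then $w'=w$.
\end{lemma}

\begin{proof}
Let $N=w'^TM(w)w'=w^TM(w')w$. Splitting $w'$ into $cw$ and a part $S$-orthogonal to $w$ gives $3N\le\lambda(1+2c^2)-\kappa\lambda(1-c^2)$. Condition \eqref{opt} at $w'$ gives $3N\le\lambda'(1+2c^2)$. Hence
\[
0\le T(w-w')=(\lambda+\lambda')(1-4c)+6N\le2(\lambda+\lambda')(1-c)^2-\kappa\lambda(1-c^2).
\]
By H\"older's inequality, $\lambda'c=w^TM(w')w'\le\lambda^{1/4}\lambda'^{3/4}$, so $\lambda'\le2\lambda$. If $c<1$, the display yields $1-c\ge\kappa/6$, a contradiction.
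\end{proof}

\emph{Step 1: a truncated equation.} Fix $i$. Let $g$ be row $i$ of $X$, and let $Z=(z_1,\dots,z_n)$ consist of the other rows. Write $w=e_i+h$ with $h\perp e_i$, so that $u=g+Z^Th$. For $|\lambda-1|\le\gamma/2$ define
\[
\Phi(h)=(1-\tau)\lambda h-\frac1{3m}\sum_jz_j\big[\psi(u_j)-3\tau\lambda u_j\big].
\]
This is the component of $\lambda Sw-X\psi(u)/(3m)$ orthogonal to $e_i$. Let $\Phi_j$ be the same map with the $j$th summand omitted.

Omitting a summand changes the Jacobian by $O(L^2s/m)=O(\delta)$ and the value at $0$ by $O(L^3\sqrt s/m)=O(\eps)$. By Lemma \ref{lem:basic}(a,c), $\|\Phi(0)\|$ and $\|\Phi_j(0)\|$ are $O(\eps)$. Choose a large constant $C_2$. By Lemma \ref{lem:trunc}, on the ball $\|h\|\le C_2\eps$ all these maps have symmetric Jacobian
\begin{equation}\label{jac}
(\lambda-\theta)I+O(\delta+\|h\|^2)\succeq(\gamma/4)I .
\end{equation}
They are thus gradients of strongly convex functions, and they have unique zeros $h(\lambda)$ and $h_j(\lambda)$ in the ball. These zeros are $O(1)$-Lipschitz in $\lambda$.

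\emph{Step 2: the truncation is inactive.} The map $\Phi_j$ does not involve $x_j$. Set $h_j=0$ if the properties of $\Phi_j$ just listed fail, so that $h_j$ is independent of $z_j$. A Gaussian tail bound on a grid of mesh $1/n$ then shows that, with high probability, $|z_j^Th_j(\lambda)|\le L/4$ for all $i,j,\lambda$.

At $h=h(\lambda)$ we have $\|\Phi_j(h)\|\lesssim L^2|u_j|\,\|z_j\|/m$. By \eqref{jac},
\[
|z_j^T(h-h_j)|\le CL^2\eps^2|u_j|\le|u_j|/2 .
\]
Hence $|u_j|\le2(|g_j|+|z_j^Th_j|)\le L$, and $\psi(u)=u^{\circ3}$.

\emph{Step 3: the remaining coordinate.} At $w=e_i+h(\lambda)$ we now have $f=0$. By \eqref{split}, coordinate $i$ of $M(w)w-\lambda Sw$ equals $1-\lambda+O(\delta)$. By continuity it vanishes for some admissible $\lambda$. The resulting $w$ is stationary, and $\|w/\|w\|-e_i\|\lesssim\eps$.

\emph{Step 4: strictness and uniqueness.} Let $H=\lambda S-3M(w)$. Its compression to $e_i^\perp$ is the Jacobian in \eqref{jac}, and $Hw=-2\lambda Sw$. Given $v$ with $v^TSw=0$, put $v'=v-v_iw$, which is orthogonal to $e_i$. Then
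\[
v^THv\ \ge\ v'^THv'\ \ge\ \frac\gamma4\|v'\|^2\ \ge\ \frac\gamma8v'^TSv'\ \ge\ \frac\gamma8v^TSv .
\]
Since $\lambda\le2$, condition \eqref{gap} holds with $\kappa=\gamma/16$, and it is unaffected by rescaling $w$. So $w$ is a strict local maximizer among directions. Any unit $w'$ with $w'_i\ge\sqrt{1-\eta}$ has cosine $1-O(\eta+\delta)$ with $w$ in the inner product defined by $S$. For small $\eta$, Lemma \ref{lem:sep} gives uniqueness. \qed

\subsection{Proof of Theorems \ref{thm:orth} and \ref{thm:gen}}

Apply Lemma \ref{lem:far} with the constant $\eta$ of Lemma \ref{lem:near}. The points $\pm q_i$ lie outside $R_0(c_\star)$ because $c_\star\le1/2$, and the two lemmas show that there are no others. For \eqref{P0} we have $q_i=Aw(q_i)$, which gives the error bound.

For \eqref{P1}, use $D^+q=YY^TDq$ and $\|Y^TDq_i\|=1$. With $w=w(q_i)$, these give
\[
\hat a_i=\frac{ASw}{\sqrt{w^TSw}} .
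\]
By Lemma \ref{lem:basic}, $\|Se_i-e_i\|\lesssim\eps$ and $\|S\|\le2$. Hence $\|A^+\hat a_i-e_i\|\lesssim\eps$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Condition \eqref{condlow} implies $s\ge C\log^4n$. By Bernstein's inequality and independence of the columns, with high probability
\[
\|x_j\|^2\asymp s,\qquad\|x_j\|_0\le2s,\qquad|x_k^Tx_j|\le L\|x_j\|/2\qquad\text{for all }k\ne j .
\]
We construct a local solution near $b=x_1/\|x_1\|$. The same construction applies to every column. Let $\mu_0=\|x_1\|^4/(3m)\asymp s^2/m$. Fix a small constant $\rho>0$. By then choosing $C$ in \eqref{condlow} large, we make each of
\[
\delta,\qquad\delta/\mu_0,\qquad L^2/s,\qquad\|b\|_\infty^2/\mu_0
\]
as small as we wish in terms of $\rho$. The implicit constants below do not depend on $\rho$. Consider the compact set
\[
\Omega=\{w:\ w^TSw=1,\ \|w-b\|\le\rho,\ \|w\|_\infty^2\le\rho^4\mu_0\}.
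\]
It contains $b/\sqrt{b^TSb}$, and its points have norm $1+O(\delta)$. We show that neither inequality constraint is active at a maximizer of $T$ on $\Omega$.

\emph{The ball constraint.} Let $w\in\Omega$, $K=K(w)\setminus\{1\}$ and $v=(w-b)/\rho$. For $j\in K$ we have $|u_j|\le2\rho|x_j^Tv|$, and in particular $j\in K(v)$. By Lemma \ref{lem:basic}(b), $\sum_{j\in K}u_j^2\lesssim\rho^2s$. Consequently
\begin{equation}\label{others}
\frac1m\sum_{j\in K}u_j^4\lesssim\rho^4\mu_0,\qquad\Big\|\sum_{j\in K}f_jx_j\Big\|\lesssim\rho^3\mu_0 .
\end{equation}
Also $\|w\|_4^4\lesssim\rho^4\mu_0$. Apply Lemma \ref{lem:trunc} with both vectors equal to $w$, and add back the large terms. This gives
\[
T(w)=\theta+\mu_0(b^Tw)^4+O(\rho^4\mu_0)=\theta+\mu_0\big(1-2\|w-b\|^2+O(\rho^4)\big).
\]
Comparison with $b/\sqrt{b^TSb}$ shows that a maximizer $w$ has $\|w-b\|<\rho$. It also satisfies $T(w)\le\theta+2\mu_0$.

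\emph{The coordinate constraints.} Let $\mathcal A=\{i:w_i^2=\rho^4\mu_0\}$, and let $b'$ be $b$ with the coordinates in $\mathcal A$ set to zero. On $\mathcal A$ we have $|b_i|\le|w_i-b_i|$. Thus $\|b-b'\|\le\rho$ and $b'^TSw=1+O(\rho)$. In particular, $Sw$ and the vectors $e_i$, $i\in\mathcal A$, are linearly independent. The Karush--Kuhn--Tucker conditions give
\[
M(w)w=(\theta+\mu)Sw+\nu
\]
for some $\mu\in\R$ and some $\nu$ supported on $\mathcal A$ with $\nu_iw_i\ge0$.

Take the inner product with $b'$, using \eqref{split}, \eqref{others} and $f_1x_1=(1+O(\rho))\mu_0b$. The result is $\mu=(1+O(\rho))\mu_0$. Rescaling $w$ to unit length preserves the form of the equation, and changes $\mu$ and $T(w)$ by $O(\delta(1+\mu_0))$. If $\mathcal A\ne\emptyset$, the rescaled vector has $t^2=(1+O(\delta))\rho^4\mu_0$. It then satisfies all the conditions of Proposition \ref{prop:key} with $\eta=1/2$, which is impossible.

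So $\mathcal A=\emptyset$, and $w$ gives a local solution. The vector $b$ has at most $2s$ nonzero entries, $\|b\|_\infty$ is small, and $\|w-b\|<\rho$. Hence $1/(4s)<\|w\|_\infty^2/\|w\|^2\le1/4$. The vectors $x_j/\|x_j\|$ are pairwise nearly orthogonal, so the $n$ solutions and their negatives are distinct. \qed

\section{Auxiliary lemmas and concentration inequalities}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:basic}}

For a fixed unit $a\in\R^n$, the coordinates of $Xa$ are independent. Given $B$, each is Gaussian with a variance $V\in[0,1]$, and $\E V=\theta$. Hence $\E e^{(Xa)_i^2/4}=\E(1-V/2)^{-1/2}\le1+\theta$, and
\begin{equation}\label{mgf}
\mathbb P\{\|Xa\|^2>4(\theta r+t)\}\le e^{-t}.
\end{equation}
Together with a Chernoff bound, this shows that $\|x_j\|_0+\|x_j\|^2\le Cs$ except with probability $n^{-20}$.

In the rest of (a), and in the deviation estimates of Lemmas \ref{lem:trunc} and \ref{lem:l4}, we replace every column that violates this bound by zero. With high probability this leaves $X$ unchanged. By Cauchy--Schwarz, it changes the expectation of each summand considered by $O(n^{-5})$. We then have, surely,
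\begin{equation}\label{radii}
\|x_j\|^2\lesssim s,\qquad\|x_j\|_{4/3}^4\le\|x_j\|_0\|x_j\|^4\lesssim s^3 .
\end{equation}
The matrix Bernstein inequality gives $\|XX^T-mI\|\lesssim\sqrt{ms\log n}+s\log n\lesssim m\delta$. A Gaussian tail bound completes (a).

For (b), apply \eqref{mgf} on a $1/2$-net of the unit sphere of each coordinate subspace. A union bound gives $\|X_K\|^2\le C(\theta r+|K|\log n)$ for all $K$, with $C$ absolute. For $K=K(v)$ we also have $|K|L^2\le4\|X_K\|^2$. If $C_0$ is large, it follows that $|K|\log n\lesssim\theta r$, which proves (b).

For (c), Bernstein's inequality gives $\big|\|g\|^2-m\big|\lesssim\sqrt{m\log n}$. Applied to $\min\{g_j^6,L^6\}$, it also gives $\|g^{\circ3}\|^2\lesssim m+\log^4n\lesssim m$. Now condition on $g$ and apply \eqref{mgf} to $Z$. \qed

\subsection{A covering lemma}

\begin{lemma}\label{lem:cover}
Let $d\in\{2,4\}$ and $\max_j\|x_j\|_{d/(d-1)}\le R$. For $\alpha>0$, the set $\{X^Tw:\|w\|_d\le1\}$ has an $\alpha$-net in $\ell_\infty$ whose cardinality has logarithm at most $C(R/\alpha)^d\log(2n+nR/\alpha)$.
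\end{lemma}

\begin{proof}
Given $w$, round each $x_j^Tw$ to the nearest multiple $\hat u_j$ of $\alpha/4$. For a set $K$, let $w_K$ minimize $\|v\|_d$ subject to $|x_j^Tv-\hat u_j|\le\alpha/4$ for $j\in K$. Since $w$ is feasible, $\|w_K\|_d\le1$. Start from $K=\emptyset$, and keep adding an index $j$ with $|x_j^Tw_K-\hat u_j|>\alpha/2$ as long as one exists.

Each step moves $w_K$ by at least $\alpha/(4R)$ in $\ell_d$. For real $x,y$ we have $(x+y)^d\ge x^d+dx^{d-1}y+y^d/3$. After summing over coordinates, the linear term is nonnegative by the optimality of $w_K$. So each step increases $\|w_K\|_d^d$ by at least $(\alpha/4R)^d/3$, and there are at most $3(4R/\alpha)^d$ steps. At the end $\|X^T(w-w_K)\|_\infty\le\alpha$. The vector $w_K$ is determined by the pairs $(j,\hat u_j)_{j\in K}$, and counting these lists gives the bound.
\end{proof}

Below, $\ell=10\log n$, and the $\sigma_j$ are independent random signs. By Markov's inequality, a variable $\Delta\ge0$ exceeds $e\|\Delta\|_{L^\ell}$ with probability at most $n^{-10}$.

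\subsection{Proof of Lemma \ref{lem:trunc}}

Let $F_j(w,v)=\min\{|x_j^Tw|,L\}\min\{|x_j^Tv|,L\}$ and
\[
\Delta=\sup_{\|w\|,\|v\|\le2}\Big|\sum_j(F_j^2-\E F_j^2)\Big| .
\]
Then $\sum_jF_j^2\le Cm+\Delta$. Factoring the difference of squares shows that, given $X$, the process $\sum_j\sigma_jF_j^2$ has sub-Gaussian increments for the metric
\[
CL\sqrt{m+\Delta}\,\big(\|X^T(w-w')\|_\infty+\|X^T(v-v')\|_\infty\big).
\]
The expression in parentheses defines a metric of diameter $O(\sqrt s)$ and entropy integral $O(\sqrt s\log^{3/2}n)$. For the latter, use Lemma \ref{lem:cover} with $d=2$ at scales above $\sqrt s/n$, and the volumetric bound below that scale. Symmetrization and Dudley's inequality with tails give
\[
\|\Delta\|_{L^\ell}\lesssim\sqrt s\,\log^2n\,\sqrt{m+\|\Delta\|_{L^\ell}} .
\]
Hence $\|\Delta\|_{L^\ell}\lesssim m\delta$. For large $C_0$, Gaussian tails give $\E F_j^2=\theta\Gamma(w,v)+O(n^{-5})$. This proves the first assertion. By Lemma \ref{lem:basic}(b), removing the second minimum adds $O(L^2s/m)=O(\delta)$. \qed

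\subsection{Proof of Lemma \ref{lem:l4}}

By homogeneity we restrict to $\|w\|_4\le1$. Put $\Delta=\sup_w|\sum_j(u_j^4-\E u_j^4)|$. It suffices to prove $\|\Delta\|_{L^\ell}\lesssim\eta m$ for all sufficiently small constants $\eta$.

\emph{Moments.} Before columns are replaced by zero, $u_j$ has the law of $\sqrt V\,G$. Here $V=\sum_iB_{ij}w_i^2$, and $G$ is an independent standard Gaussian. We have $\E V\le\theta\sqrt r$ and $\operatorname{Var}V\le\theta$. Let $\alpha_0=8L(\theta\sqrt r)^{1/2}$. If $V\le2\theta\sqrt r$, then $|u_j|>\alpha_0/4$ requires $|G|>L$. Otherwise $V\le2(V-\E V)$. Therefore
\begin{equation}\label{mom}
\E u_j^4\lesssim\theta s,\qquad\E\,u_j^4\mathbf 1\{|u_j|>\alpha_0/4\}\lesssim\theta .
\end{equation}
Replacing columns by zero preserves these bounds.

\emph{Small values.} Let $\Delta_0$ be the largest deviation of $\sum_j\min\{u_j^4,\alpha^4\}$ from its mean, over all $w$ and $\alpha\in\{\alpha_0/4,\alpha_0\}$. The summands are at most $\alpha_0^4$ and have variance $O(\alpha_0^4\theta s)$. Moreover $r\alpha_0^4\lesssim s^2\log^2n$. Apply Bernstein's inequality on an $n^{-C}$-net, which has $e^{O(r\log n)}$ points. This gives
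\[
\|\Delta_0\|_{L^\ell}\lesssim\sqrt{ms^3\log^3n}+s^2\log^3n\le\eta m .
\]

\emph{Large values.} Let $\alpha_k=2^k\alpha_0$ and $\varphi_k(t)=\min\{t^4,\alpha_{k+1}^4\}-\min\{t^4,\alpha_k^4\}$ for $k\ge0$. Then
\[
u_j^4=\min\{u_j^4,\alpha_0^4\}+\sum_k\varphi_k(u_j).
\]
By \eqref{radii}, only the $O(\log n)$ levels with $\alpha_k^4\lesssim s^3$ contribute. Given $X$, take the net $\mathcal N_k$ of Lemma \ref{lem:cover} with $d=4$ and resolution $\eta\alpha_k$. With the convention $0/0=0$, put
\[
W_k=\max_{u'\in\mathcal N_k}\frac{|\sum_j\sigma_j\varphi_k(u'_j)|}{\|\varphi_k(u')\|}.
\]
Hoeffding's inequality and a union bound give
\[
\|W_k^2\|_{L^\ell}\lesssim\frac{s^3\log n}{(\eta\alpha_k)^4}.
\]

Let $N_k=\#\{j:|u_j|>\alpha_k/2\}$, and let $u'\in\mathcal N_k$ approximate $u$. If $|u_j|\le\alpha_k/2$, then $\varphi_k(u_j)=\varphi_k(u'_j)=0$. For the other indices, $\varphi_k(u'_j)\lesssim\alpha_k^4$ and $|\varphi_k(u_j)-\varphi_k(u'_j)|\lesssim\eta\alpha_k^4$. Hence
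\[
\Big|\sum_j\sigma_j\varphi_k(u_j)\Big|\lesssim\alpha_k^4\big(\eta N_k+W_k\sqrt{N_k}\big)\lesssim\alpha_k^4\big(\eta N_k+W_k^2/\eta\big).
\]
Summing a geometric series and using \eqref{mom},
\[
\sum_k\alpha_k^4N_k\lesssim\sum_j\big(u_j^4-\min\{u_j^4,(\alpha_0/4)^4\}\big)\lesssim m+\Delta+\Delta_0 .
\]
Symmetrization now yields
\[
\|\Delta\|_{L^\ell}\lesssim\|\Delta_0\|_{L^\ell}+\eta\big(m+\|\Delta\|_{L^\ell}\big)+\eta^{-5}s^3\log^2n .
\]
For small $\eta$, the term $\eta\|\Delta\|_{L^\ell}$ is absorbed by the left side. The remaining terms are $O(\eta m)$ when $m\ge C(\eta)s^3\log^3n$. \qed

\end{document}
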